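# Approximating Scheduling Problems in Parallel with Staggered Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Serna and Xhafa that Scheduling Unrelated Parallel Machines, with a fixed number of machines, has a $(2+\varepsilon)$-approximation in NC. Each job goes to its cheapest allowed machine, under prices given by a formula with one integer parameter per machine. The algorithm tries polynomially many parameter values at once and keeps the best schedule. The analysis consists of one inequality and one extremal choice, and uses no linear programming, rounding, randomness or dynamic programming. The same argument applies to the Generalized Assignment Problem. For fixed $\varepsilon$, a fixed number of machines and a feasible makespan bound $T$, it gives in NC a schedule of makespan at most $(1+2\varepsilon)T$ whose cost is at most $1+\varepsilon$ times the least cost achievable with makespan $T$. Finally, for fixed $\varepsilon$, we extend the first result to a polylogarithmic number of machines.

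## 1 Introduction

Approximation algorithms for unrelated machines commonly solve a linear program and then round its solution. This is how Potts [10] obtained the ratio 2 for a fixed number of machines, and how Lenstra, Shmoys and Tardos [5] obtained it for any number. Shmoys and Tardos [13] extended the method to jobs with costs.

Both stages need new ideas in the parallel setting. Serna and Xhafa [12, Theorem 8] gave a $(2+\varepsilon)$-approximation in NC for a fixed number of machines. They convert the relaxation into a packing program, solve it with the algorithm of Luby and Nisan [8], transfer the solution back, round it randomly [11] and derandomize [7]. Later work treats any number of machines, again in two stages. Bernstein, Gupta and Wang [1] obtain the ratio $2+\varepsilon$ in polylogarithmically many distributed rounds, building on Young's solver [15] and Li's rounding procedure [6].

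For a fixed number of machines, the shortest earlier route we know is to parallelize the dynamic program of Horowitz and Sahni [4], in the spirit of the knapsack schemes of Peters and Rudolph [9]. That route even gives the ratio $1+\varepsilon$. It estimates the optimum, rounds the data and bounds the resulting error, merges tables of load vectors recursively, and recovers a schedule from the tables.

In this paper we prove the theorem of [12] without any of these steps. We write down a polynomial-size list of schedules, in each of which a job computes its machine from its own index and processing times. We then show that one schedule on the list is good.

The idea of the proof is as follows. Machines charge a price per unit of time, and every job minimizes its bill. If a machine raises its price for all jobs at once, they may all leave together. We therefore stagger the increase so that it reaches one job at a time, and an overloaded machine can raise its prices without becoming underloaded. Comparing the total bill with that of an optimal schedule shows that this cannot go on for long. So at some small prices no machine is overloaded.

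Several ingredients are borrowed. Assigning jobs by weighted processing times, and the duality inequality behind Proposition 2, underlie the work of van de Velde [14], which is the closest to ours in method. Raising a price only where demand remains is the principle of auction algorithms [2], and Garg and Kapoor [3] sell one good at two adjacent prices. Forbidding long processing times and enumerating the placement of long jobs come from [5]. What we add is the staggered formula (1) and the resulting argument, which we have not found in the literature.

### Preliminaries

All data are rational numbers written in binary, and $0<\varepsilon\le1$. We count steps on a PRAM that performs an arithmetic operation in one step. Our numbers have polynomial length, and arithmetic on such numbers is in NC. Hence polylogarithmically many steps on polynomially many processors give an NC algorithm. The only other fact we use is that the sum, the prefix sums and the minimum of $N$ numbers can be computed in $O(\log N)$ steps on $N$ processors.

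## 2 Scheduling Unrelated Parallel Machines

There are $m$ machines and $n$ jobs, and job $j$ takes time $p_{ij}>0$ on machine $i$. A *schedule* $\sigma$ assigns each job $j$ to a machine $\sigma(j)$. The *load* of machine $i$ is $L_i(\sigma)=\sum_{j:\sigma(j)=i}p_{ij}$, and the *makespan* is the largest load. We write $\mathrm{OPT}$ for the minimum makespan.

Our schedules depend on a threshold $\tau$ and a vector $\ell=(\ell_1,\dots,\ell_m)$ of non-negative integers, called *levels*. Machine $i$ is *allowed* for job $j$ if $p_{ij}\le\tau$. We consider only thresholds for which every job has an allowed machine. The *price* of machine $i$ for job $j\in\{1,\dots,n\}$ is

$$w_{ij}=\left\lfloor\frac{\ell_i+j}{n}\right\rfloor. \tag{1}$$

The schedule $\sigma_{\tau,\ell}$ sends each job $j$ to the allowed machine with the smallest *bill* $w_{ij}p_{ij}$, breaking ties by the smallest machine index.

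A machine charges all jobs nearly the same price. With $a_i=\lfloor\ell_i/n\rfloor$, we have

$$a_i\le w_{ij}\le a_i+1. \tag{2}$$

**Proposition 1.** *If $\ell_i$ is increased by one, then the load of machine $i$ in $\sigma_{\tau,\ell}$ falls by at most $\tau$, and no other load falls.*

*Proof.* Exactly one price changes: $w_{ij}$ goes up for the unique job $j$ such that $n$ divides $\ell_i+j+1$. So no other job moves. Job $j$ can move only if it was on machine $i$, and in that case $p_{ij}\le\tau$. $\square$

## 3 Finding a $(2+\varepsilon)$-Approximate Schedule

Fix an optimal schedule $\sigma^*$. Let $T$ be its makespan and let $\tau\le T$ be the largest processing time it uses, so that $\sigma^*$ puts every job on an allowed machine. Call $\ell$ *busy* if every machine $i$ with $\ell_i>0$ has load at least $(1+\varepsilon)T$ in $\sigma_{\tau,\ell}$.

**Proposition 2.** *If $\ell$ is busy, then $\sum_i a_i\le m/\varepsilon$. In particular, $\ell_i<n(1+m/\varepsilon)$ for all $i$.*

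*Proof.* Write $\sigma=\sigma_{\tau,\ell}$. No job has a larger bill in $\sigma$ than in $\sigma^*$. Summing over the jobs and using (2) on both sides gives

$$\sum_i a_iL_i(\sigma)\;\le\;\sum_i(a_i+1)L_i(\sigma^*). \tag{3}$$

Since $a_i>0$ implies $\ell_i>0$, the left side is at least $(1+\varepsilon)T\sum_i a_i$. The right side is at most $T\sum_i a_i+mT$. Hence $\varepsilon\sum_i a_i\le m$. Finally, $\ell_i<n(a_i+1)$. $\square$

**Proposition 3.** *For some busy $\ell$, the makespan of $\sigma_{\tau,\ell}$ is at most $(1+\varepsilon)T+\tau$.*

*Proof.* The zero vector is busy, and by Proposition 2 there are finitely many busy vectors. Choose one with $\sum_i\ell_i$ largest. If some machine $i$ had load greater than $(1+\varepsilon)T+\tau$, then by Proposition 1 increasing $\ell_i$ by one would give another busy vector. This contradicts the choice. $\square$

The main theorem follows. Its algorithm does not need to know $T$.

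**Theorem 4.** *For a fixed number $m$ of unrelated machines, a schedule of makespan at most $(2+\varepsilon)\mathrm{OPT}$ can be found deterministically in $O(\log(n/\varepsilon))$ steps on $O(n^2(n/\varepsilon)^m)$ processors. In particular, for every fixed $\varepsilon$ it can be found in NC.*

*Proof.* In parallel, compute $\sigma_{\tau,\ell}$ for every threshold $\tau$ among the $mn$ processing times and every $\ell$ with entries less than $n(1+m/\varepsilon)$. Output a schedule of least makespan. By Propositions 2 and 3, that makespan is at most $(1+\varepsilon)T+T=(2+\varepsilon)\mathrm{OPT}$.

There are $O(n(n/\varepsilon)^m)$ candidates. Each is built and evaluated in $O(\log n)$ steps with one processor per job, and the best is selected in $O(\log(n/\varepsilon))$ steps. $\square$

## 4 Extensions

Serna and Xhafa also treat jobs with costs [12, Theorem 11], and remark that their scheduling result extends to $m=O(\log n)$. The argument above covers both cases.

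### 4.1 The Generalized Assignment Problem

Now placing job $j$ on machine $i$ also costs $c_{ij}\ge0$, and a bound $T$ is given. We assume that some schedule has makespan at most $T$, and let $C^*$ be the least total cost of such a schedule. Theorem 11 of [12] asks for cost at most $(2+\varepsilon)C^*$ and makespan at most $2T$. The next theorem gives this for any $\varepsilon\le1/2$.

**Theorem 5.** *For fixed $m$ and $\varepsilon$, a schedule of cost at most $(1+\varepsilon)C^*$ and makespan at most $(1+2\varepsilon)T$ can be found in NC.*

*Proof.* Let $\sigma^*$ have cost $C^*$ and makespan at most $T$. Let $\gamma\le C^*$ be the largest single cost it pays, and let $S$ be the set of its machine–job pairs with processing time greater than $\varepsilon T$. Since $|S|\le m/\varepsilon$, there are polynomially many possibilities for $(\gamma,S)$.

A job occurring in $S$ is allowed only on the machine named by $S$. Any other job $j$ is allowed on the machines $i$ with $p_{ij}\le\varepsilon T$ and $c_{ij}\le\gamma$. Thus $\sigma^*$ uses only allowed machines.

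Put $\bar c_{ij}=mTc_{ij}/(\varepsilon\gamma)$, or $\bar c_{ij}=0$ if $\gamma=0$, and change the bill to $\bar c_{ij}+w_{ij}p_{ij}$. Proposition 1 holds with $\tau=\varepsilon T$, because the jobs in $S$ never move.

Let $\ell$ be busy, with respect to the given $T$, and let $\sigma$ be its schedule. Write $\bar c(\sigma)=\sum_j\bar c_{\sigma(j)j}$. Comparing bills adds $\bar c(\sigma)$ to the left side of (3) and $\bar c(\sigma^*)$ to the right side, so

$$\bar c(\sigma)+\varepsilon T\sum_i a_i\;\le\;\bar c(\sigma^*)+mT. \tag{4}$$

This has two consequences.

- Since $\bar c(\sigma^*)\le nmT/\varepsilon$, every level satisfies $\ell_i<n(1+m/\varepsilon+nm/\varepsilon^2)$.
- The cost of $\sigma$ is at most $C^*+\varepsilon\gamma\le(1+\varepsilon)C^*$. For $\gamma>0$, multiply (4) by $\varepsilon\gamma/(mT)$. For $\gamma=0$, every allowed pair costs zero.

By the first consequence there are finitely many busy vectors, so the proof of Proposition 3 gives one whose schedule has makespan at most $(1+2\varepsilon)T$. The algorithm tries all $(\gamma,S,\ell)$ within the bounds above, skipping those that define no schedule. It outputs the cheapest schedule of makespan at most $(1+2\varepsilon)T$. $\square$

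### 4.2 A Growing Number of Machines

When $m$ grows, the list of candidates becomes too long. Instead we stagger the prices over a small number of blocks of jobs, and carry out the increments of Proposition 3 one after another. We first discard very slow machine–job pairs, a standard step (see, e.g., [1, Sect. 1.2]).

**Theorem 6.** *For any number $m$ of machines, a schedule of makespan at most $(2+\varepsilon)\mathrm{OPT}$ can be found deterministically in $O((m/\varepsilon)^3\log(mn))$ steps on $O(m^2n/\varepsilon)$ processors. This is an NC algorithm when $\varepsilon$ is fixed and $m$ is polylogarithmic in $n$.*

*Proof.* Put $\delta=1/\lceil10/\varepsilon\rceil$, $d_j=\min_i p_{ij}$ and $D=\sum_j d_j$. Since $D/m\le\mathrm{OPT}\le D$, one of the values $U=t\delta D/m$, for $t=1,\dots,m/\delta$, satisfies $\mathrm{OPT}\le U\le(1+\delta)\mathrm{OPT}$. We try all these values in parallel and analyze the run for this one. Let $T=(1+\delta)U$.

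Allow machine $i$ for job $j$ if $p_{ij}\le\min\{U,\,md_j/\delta\}$. A fastest machine for $j$ is always allowed. Take an optimal schedule and move every job that is not on an allowed machine to a fastest one. A moved job $j$ previously took time greater than $md_j/\delta$, and all jobs together took at most $mU$. So the moved jobs have $\sum d_j\le\delta U$. We obtain a schedule $\sigma^*$ of makespan at most $T$ that uses only allowed machines.

For an allowed pair $(i,j)$, let $P_{ij}$ be the sum of $p_{ih}$ over the jobs $h\le j$ allowed on $i$. Then $0<P_{ij}\le mD/\delta\le m^2U/\delta$, so

$$b_{ij}=\lceil P_{ij}/(\delta U)\rceil\in\{1,\dots,r\},\qquad\text{where } r=(m/\delta)^2.$$

The allowed jobs with a common value of $b_{ij}$ form a *block* of machine $i$. A block takes total time at most $T$ on $i$, since its first job takes at most $U$ and the others together take at most $\delta U$.

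Replace (1) by $w_{ij}=\lfloor(\ell_i+b_{ij})/r\rfloor$, and set $a_i=\lfloor\ell_i/r\rfloor$. Then (2) still holds. Increasing $\ell_i$ by one raises the prices of at most one block, so Proposition 1 holds with $\tau=T$. Define busy vectors with $\delta$ in place of $\varepsilon$. The calculation in Proposition 2 gives $\sum_i a_i\le m/\delta$ for busy $\ell$, and therefore

$$\sum_i\ell_i<r(m/\delta+m)\le2(m/\delta)^3.$$

Start from $\ell=0$. While some machine has load greater than $(2+\delta)T$, increase the level of one such machine by one. By Proposition 1 the vector stays busy, so the loop ends within $2(m/\delta)^3$ iterations. The final makespan is at most

$$(2+\delta)(1+\delta)^2\,\mathrm{OPT}\le(2+10\delta)\mathrm{OPT}\le(2+\varepsilon)\mathrm{OPT}.$$

We stop every run after that many iterations, drop the runs in which some job has no allowed machine, and output the best schedule found. In each of the $m/\delta$ runs, the prefix sums and each iteration take $O(\log(mn))$ steps on $O(mn)$ processors. $\square$

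## 5 Conclusions

For a fixed number of unrelated machines, a $(2+\varepsilon)$-approximate schedule can be specified by one threshold and one small integer per machine. Exhaustive search over these parameters is therefore an NC algorithm. The same prices handle assignment costs for fixed $m$ and, when staggered over blocks, makespan minimization for polylogarithmic $m$. Our argument does not give polylogarithmic time for arbitrary $m$. It would be interesting to know whether raising many levels at once can do so.
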